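# Learning capacity in curvilinear coordinates and the sharp information-thermodynamic trade-off at fixed steady-state density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information flow between two parts of a non-equilibrium system depends on the coordinates that define the parts. Matsumoto, Sasa and Dechant maximized this flow over rotations and bounded it by the dissipation and a Fisher information. We strengthen both results for smooth steady states of overdamped Langevin equations on $\mathbb R^N$, under explicit integrability conditions. First, we introduce a local learning rate matrix whose eigenvalues are invariant under all smooth changes of variables. In curvilinear coordinates that keep the noises of the two parts uncorrelated, the learning rate of a $k$-dimensional part is at most the averaged sum of the $k$ largest eigenvalues. This is the exact supremum for every $k$ if the diffusion matrix is constant, and for $k=1$ if it is diagonal and state dependent. It can be positive when every rotation gives zero. Second, for a given density and block-diagonal diffusion matrix, we determine the least entropy production that sustains a given learning rate. It can exceed the Fisher information bounds by an arbitrarily large factor. For constant diffusion and a one-sided Lipschitz drift, we also obtain a trade-off relation for the capacity itself.

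**Keywords:** stochastic thermodynamics, information flow

## 1. Introduction

A subsystem can absorb heat from a single bath if it uses up correlations with the rest of the system. Information thermodynamics makes this statement quantitative [1]. For autonomous systems, the relevant quantity is the information flow, or learning rate, which enters the second law of each subsystem [2–4] and limits the efficiency of cellular sensing [5]. This form of the second law requires a bipartite structure, meaning that the noises of the two subsystems are uncorrelated [4, 6].

The learning rate changes when the variables are changed. Matsumoto, Sasa and Dechant [7] therefore asked which invariants describe the information flow of a system, and obtained two main results. The first is that the largest steady-state learning rate of one variable, over constant orthogonal transformations, is the largest eigenvalue $l_c$ of the symmetric part of a learning rate matrix $L$. They call $l_c$ the learning capacity. The second is a trade-off relation between the learning rate $l^y$ and the entropy production rate $\sigma^y$ of a subsystem $y$. Its strongest steady-state form [7, appendix E] gives

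$$\sigma^y\ge (l^y)^2/\mathcal F^y, \tag{1}$$

where $\mathcal F^y$ is a conditional Fisher information weighted by the diffusion matrix.

Cho and Jeong [8] have since shown that (1) remains true after the contribution of the marginal current is subtracted from $\sigma^y$. Ito *et al* [9] related the excess and housekeeping parts of the information flow to the conditional Fisher information, and Matsumoto and Sasa [10] studied the learning rate near a Hopf bifurcation. To our knowledge, the capacity under nonlinear transformations has not been determined. In addition, (1) and its refinement in [8] treat one subsystem at a time, although stationarity ties the currents of the two subsystems together.

Here we address both points. We show that the learning rate in a bipartite coordinate system is an average of one matrix field $\Lambda(x)$, projected onto the subsystem. For constant isotropic diffusion, allowing curvilinear coordinates changes the capacity from $\lambda_{\max}(\langle\Lambda\rangle)$ to exactly $\langle\lambda_{\max}(\Lambda)\rangle$. The difficult part is to approach this value, since the eigenspaces of $\Lambda(x)$ need not be tangent to any coordinate surfaces. We then find the optimal constant in the trade-off between the learning rate and the dissipation of both subsystems at fixed density, and determine exactly when the Fisher information gives this constant.

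Section 2 fixes the assumptions and defines $\Lambda$. Section 3 presents the first main result, on the learning capacity. Section 4 presents the second main result, the sharp trade-off relation, together with a trade-off for the capacity. Section 5 gives two examples that separate these results from the earlier ones. The longer derivations are in the appendices.

## 2. Setup and definition of the local learning rate matrix

### 2.1. Steady states

Let $x\in\mathbb R^N$, $N\ge2$, obey the Itô equation

$$\dot x=F(x)+\sqrt{2D(x)}\cdot\xi(t), \tag{2}$$

where $\xi$ is standard white noise, $F$ and $D$ are smooth, and $D$ is symmetric and positive definite. A steady state is a smooth probability density $p>0$ that satisfies

$$\nabla\cdot(p\nu)=0,\qquad \nu=F-p^{-1}\nabla\cdot(Dp). \tag{3}$$

Here $\nu$ is the local mean velocity. Brackets denote averages over $p$. Throughout, we assume

$$\langle\operatorname{tr}D\rangle<\infty,\qquad \sigma\equiv\langle\nu^{\rm T}D^{-1}\nu\rangle<\infty,\qquad \langle(\nabla\ln p)^{\rm T}D\,\nabla\ln p\rangle<\infty . \tag{4}$$

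The quantity $\sigma$ is the entropy production rate. Under (4), stationarity implies

$$\langle\nu\cdot\nabla h\rangle=0\quad\text{for every smooth } h \text{ with } \langle|\nu\cdot\nabla h|\rangle<\infty \tag{5}$$

(see Appendix A). In particular $\langle\nu\rangle=0$, so the mean-velocity terms of [7] vanish here.

### 2.2. Bipartite charts and learning rates

Let $1\le k\le N-1$. A *chart* is a smooth diffeomorphism $x\mapsto(y,z)$ from $\mathbb R^N$ onto an open subset of $\mathbb R^k\times\mathbb R^{N-k}$. Write $Y=\partial y/\partial x$ and $Z=\partial z/\partial x$, and let $\tilde p$ be the density of $(y,z)$.

The generator of (2) is $p^{-1}\nabla\cdot(pD\nabla)+\nu\cdot\nabla$, so $\nu$ transforms as a vector and $D$ as a tensor. The velocity and diffusion matrix of $y$ are thus $\tilde\nu^y=Y\nu$ and $\tilde D^y=YDY^{\rm T}$. The chart is *bipartite* if the noises of $y$ and $z$ are uncorrelated:

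$$YDZ^{\rm T}=0\quad\text{everywhere}. \tag{6}$$

As in [6], the two diagonal blocks may depend on both $y$ and $z$.

The steady-state learning rate of $y$ is [7]

$$l^y=\langle\tilde\nu^y\cdot\nabla_y\ln\tilde p\rangle . \tag{7}$$

By (5), one may replace $\tilde p$ by $\tilde p(z|y)$ whenever the marginal density is smooth and its term is integrable. We call a chart *admissible* if the functions $\tilde\nu^y\cdot\nabla_y\ln\tilde p$ and $\nu\cdot\nabla\ln\det\tilde D^y$ are integrable with respect to $p$. This restricts only the behavior at infinity.

### 2.3. Local learning rate matrix

Let $G_{ij}=\partial_j\nu_i$. We define the *local learning rate matrix* by

$$\Lambda(x)=\tfrac12\left[(\nu\cdot\nabla)D-GD-DG^{\rm T}\right]D^{-1}. \tag{8}$$

The bracket is the Lie derivative of $D$ along $\nu$. Hence any smooth change of variables acts on $\Lambda(x)$ by a similarity transformation. Since $D^{-1/2}\Lambda D^{1/2}$ is symmetric, $\Lambda$ has real eigenvalues $\lambda_1(x)\ge\dots\ge\lambda_N(x)$, and they do not depend on the coordinates.

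Whenever we use $\Lambda$, we assume $\langle\sum_i|\lambda_i|\rangle<\infty$. From (3) and (5),

$$\operatorname{tr}\Lambda=\nu\cdot\nabla\ln\big(p\sqrt{\det D}\big),\qquad \langle\operatorname{tr}\Lambda\rangle=0 . \tag{9}$$

## 3. Local learning rate matrix and learning capacity

### 3.1. Maximal learning rate in curvilinear coordinates

For a bipartite chart, the projection onto the directions in which only $y$ varies is

$$P=DY^{\rm T}(\tilde D^y)^{-1}Y . \tag{10}$$

We also introduce the invariants

$$C_k=\langle\lambda_1+\dots+\lambda_k\rangle . \tag{11}$$

Our first main result identifies $C_k$ as the learning capacity of a $k$-dimensional subsystem.

**Theorem 1.** *Assume (4) and $\langle\sum_i|\lambda_i|\rangle<\infty$.*

*(i) Every admissible bipartite chart with $\dim y=k$ satisfies*

$$l^y=\langle\operatorname{tr}(P\Lambda)\rangle \tag{12}$$

*and*

$$-C_{N-k}\le l^y\le C_k . \tag{13}$$

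*(ii) Suppose that the Cartesian chart $y=(x_1,\dots,x_k)$, $z=(x_{k+1},\dots,x_N)$ is bipartite and admissible. Suppose also that either $k=1$, or $D(x)$ is a scalar function times the unit matrix $I$. Then the supremum and infimum of $l^y$ over admissible bipartite charts are $C_k$ and $-C_{N-k}$. Every value strictly between them is attained by a chart onto $\mathbb R^N$.*

A constant $D$ becomes $I$ after a linear transformation. For constant diffusion, (ii) therefore holds for every $k$ with no further condition.

Equation (12) is derived in Appendix A. For Cartesian coordinates and constant $D$, it is an integration by parts. A curvilinear chart produces extra terms, and (6) makes their average vanish.

To obtain (13), note that $D^{-1/2}PD^{1/2}$ is an orthogonal projection of rank $k$. By Ky Fan's principle [11], the trace of its product with a symmetric matrix lies between the sums of the $k$ smallest and the $k$ largest eigenvalues. Averaging this inequality and using (9) gives (13).

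Part (ii) is proved in Appendices B and C. For $2\le k\le N-2$, condition (6) requires both a field of $k$-planes and its orthogonal complement to be integrable. We construct smooth charts that satisfy (6) exactly and follow the leading eigenspaces of $\Lambda$ closely, outside a set of small probability.

### 3.2. Comparison with the capacity under rotations

Let $D$ be a constant multiple of $I$. Then $\Lambda=-(G+G^{\rm T})/2$. Applying (12) to rotated Cartesian charts shows that $\langle\Lambda\rangle$ is the symmetric part of the matrix $L_{ij}=\langle\nu_i\partial_j\ln p\rangle$ of [7]. Therefore

$$l_c=\lambda_{\max}(\langle\Lambda\rangle)\le\langle\lambda_{\max}(\Lambda)\rangle=C_1 . \tag{14}$$

Equality holds if and only if one fixed vector is a leading eigenvector of $\Lambda(x)$ at every $x$. For linear dynamics, $\Lambda$ is constant, so no admissible bipartite chart improves on the best rotation. For nonlinear dynamics, the gap can be arbitrarily large (section 5.1).

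The rotations in [7] are Euclidean even when $D$ is anisotropic, and that setting is covered as well. The proof of Theorem 1 uses $\nabla\cdot(p\nu)=0$ but never the relation between $D$ and the noise. One may thus keep $p$ and $\nu$ and replace $D$ by $I$ in all other definitions and assumptions. Theorem 1 then gives the supremum over curvilinear charts whose two blocks are orthogonal in the Euclidean sense.

### 3.3. Vanishing learning rate in nonlinear systems

By (9), $C_k\ge0$, with equality only if $\Lambda$ is everywhere a multiple of $I$. In that case, (13) forces $l^y=0$ in every admissible bipartite chart. Otherwise, both $C_k$ and $C_{N-k}$ are positive, and zero lies strictly inside the interval (13). Under the hypotheses of Theorem 1(ii), there is therefore always a bipartite chart with no information flow between the two parts, however nonlinear the drift is.

## 4. Learning rate and minimal dissipation

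### 4.1. Sharp trade-off relation

We now fix coordinates $x=(y,z)$ in which $D=\operatorname{diag}(D^y,D^z)$. The blocks may depend on all of $x$. The partial entropy production rates are $\sigma^y=\langle(\nu^y)^{\rm T}(D^y)^{-1}\nu^y\rangle$ and its analogue $\sigma^z$. Equation (5) with $h=\ln p$ gives $l^z=-l^y$. The entropy flows to the environment are then [3, 7]

$$\dot S^{y,\rm env}=\sigma^y+l^y,\qquad \dot S^{z,\rm env}=\sigma^z-l^y . \tag{15}$$

For a weight $\alpha>0$, put

$$M=\operatorname{diag}(D^y,D^z/\alpha),\qquad \|u\|^2=\langle u^{\rm T}Mu\rangle,\qquad w=(\nabla_y\ln p,\,0),$$

and define

$$K_\alpha=\inf_{\phi\ \rm smooth}\|w-\nabla\phi\|^2 . \tag{16}$$

This constant depends only on $p$, $D$ and $\alpha$, and it is finite by (4). Our second main result is that it is the optimal replacement for the Fisher information.

**Theorem 2.** *Let $D$ be block diagonal. Every steady state satisfying (4) obeys*

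$$(l^y)^2\le K_\alpha\,(\sigma^y+\alpha\sigma^z). \tag{17}$$

*The constant $K_\alpha$ vanishes if and only if $y$ and $z$ are independent. If they are dependent, then for each real $l$ there is exactly one smooth drift that has the steady state $p$ for the given $D$, has $l^y=l$, and gives equality in (17).*

*Proof.* We have $l^y=\langle\nu\cdot w\rangle$ and $\sigma^y+\alpha\sigma^z=\langle\nu^{\rm T}M^{-1}\nu\rangle$. If $u=w-\nabla\phi$ has finite norm, then $\nu\cdot\nabla\phi$ is integrable, and (5) gives $l^y=\langle\nu\cdot u\rangle$. The Cauchy–Schwarz inequality yields (17).

Next, project $w$ orthogonally onto the closure of the smooth gradients of finite norm. Convergence in this norm implies local $L^2$ convergence. By the Poincaré inequality on balls, the projection is therefore $\nabla\phi_*$ for some $\phi_*\in H^1_{\rm loc}$. The remainder $u_*=w-\nabla\phi_*$ is orthogonal to the gradients of all test functions, so

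$$\nabla\cdot(pMu_*)=0 . \tag{18}$$

This is an elliptic equation for $\phi_*$ with smooth coefficients. Hence $\phi_*$ is smooth and attains the infimum in (16). Conversely, by (5), any finite-norm field $w-\nabla\phi$ that satisfies (18) is orthogonal to all finite-norm gradients, and so equals $u_*$.

It follows that $K_\alpha=0$ exactly when $w$ is a gradient. This means $\nabla_z\nabla_y\ln p=0$, which is independence.

If $K_\alpha>0$, set $\nu=(l/K_\alpha)Mu_*$ and $F=\nu+p^{-1}\nabla\cdot(Dp)$. Then (3) holds by (18). Since $\langle u_*^{\rm T}Mw\rangle=\|u_*\|^2=K_\alpha$, this steady state has $l^y=l$ and $\sigma^y+\alpha\sigma^z=l^2/K_\alpha$. Uniqueness follows from the equality case of the Cauchy–Schwarz inequality. ∎

For $\alpha=1$, the least total entropy production at given $p$, $D$ and $l^y$ is thus $(l^y)^2/K_1$. For dependent subsystems, (15) and (17) also give

$$\dot S^{y,\rm env}+\alpha\dot S^{z,\rm env}\ \ge\ (1-\alpha)\,l^y+\frac{(l^y)^2}{K_\alpha}\ \ge\ -\frac{(1-\alpha)^2}{4}K_\alpha , \tag{19}$$

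and both bounds can be attained.

The orthogonality of stationary flows to gradients, used in this proof, is the basis of the geometric decomposition of entropy production [12, 13]. If $\alpha=T_z/T_y$ is a ratio of bath temperatures, the outer inequality in (19) bounds the output power. That consequence should be regarded as a form of the matching principle of Movilla Miangolarra, Taghvaei and Georgiou [14].

### 4.2. Comparison with the Fisher information bounds

Assume that $y$ and $z$ are dependent and have smooth marginal densities $p^y$ and $p^z$. Let $i=\ln[p/(p^yp^z)]$, and assume that

$$\mathcal F^y=\langle(\nabla_yi)^{\rm T}D^y\nabla_yi\rangle,\qquad \mathcal F^z=\langle(\nabla_zi)^{\rm T}D^z\nabla_zi\rangle$$

are finite. The trial function $\phi=\ln p^y+t\,i$ gives $u=((1-t)\nabla_yi,\,-t\nabla_zi)$, with $\|u\|^2=(1-t)^2\mathcal F^y+t^2\mathcal F^z/\alpha$. The best choice is $t=\alpha\mathcal F^y/(\alpha\mathcal F^y+\mathcal F^z)$, and it yields

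$$\frac1{K_\alpha}\ge\frac1{\mathcal F^y}+\frac{\alpha}{\mathcal F^z}. \tag{20}$$

Thus (17) is at least as strong as the weighted sum of the bounds (1) for the two subsystems. Letting $\alpha\to0$ recovers (1) and the bound $\dot S^{y,\rm env}\ge-\mathcal F^y/4$ of [7].

By the characterization (18), equality holds in (20) if and only if

$$\frac{\nabla_y\cdot(pD^y\nabla_yi)}{\mathcal F^y}=\frac{\nabla_z\cdot(pD^z\nabla_zi)}{\mathcal F^z}\quad\text{everywhere}. \tag{21}$$

For every other density, the improvement is strict for all $\alpha>0$. No drift with $l^y\neq0$ can then saturate (1) for both subsystems.

The refinement of Cho and Jeong [8] can be strengthened in the same way. For constant $D$, let $\sigma^y_{\rm int}$ denote $\sigma^y$ with $\nu^y$ replaced by $\nu^y-\mathbb E[\nu^y|y]$, and define $\sigma^z_{\rm int}$ likewise. Let $K^{\rm int}_\alpha$ be the infimum (16) restricted to fields $u=w-\nabla\phi$ with $\mathbb E[u^y|y]=0$ and $\mathbb E[u^z|z]=0$. The conditional means of $\nu$ do not contribute to $\langle\nu\cdot u\rangle$ for such fields, and the trial fields above are of this type. Hence

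$$\sigma^y_{\rm int}+\alpha\sigma^z_{\rm int}\ \ge\ \frac{(l^y)^2}{K^{\rm int}_\alpha}\ \ge\ (l^y)^2\left(\frac1{\mathcal F^y}+\frac\alpha{\mathcal F^z}\right). \tag{22}$$

The limit $\alpha\to0$ gives the steady-state bound of [8].

### 4.3. An explicit bound for log-concave densities

For log-concave densities, one can bound $K_\alpha$ without solving (18). Let $D$ be constant, and rescale $y$ and $z$ linearly so that $M=I$. Let $P_0$ be the orthogonal projection onto the $y$ directions.

**Proposition 3.** *In these coordinates, suppose that the matrix $H_{ij}=-\partial_i\partial_j\ln p$ is everywhere positive definite and has entries in $L^2(p)$. Let $a_m(x)$ and $v_m(x)$ be its eigenvalues and orthonormal eigenvectors. Then*

$$K_\alpha\le\left\langle\sum_{m<n}\frac{(a_m-a_n)^2}{a_m+a_n}\,(v_m^{\rm T}P_0v_n)^2\right\rangle , \tag{23}$$

*with equality for Gaussian densities in every dimension.*

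The proof is in Appendix D. For $N=2$, the right-hand side is $\langle H_{yz}^2/(H_{yy}+H_{zz})\rangle$.

### 4.4. Trade-off relation for the learning capacity

The constants $\mathcal F^y$ and $K_\alpha$ refer to one chart. We now give a relation that holds in all admissible bipartite charts at once. Let $D$ be constant and transform it to $I$. Write $F'_{ij}=\partial_jF_i$, and define

$$\Omega=\tfrac12(F'-F'^{\rm T}),\qquad b_i=\sum_j(\partial_j\Omega_{ij}+\Omega_{ij}F_j). \tag{24}$$

These fields are determined by the drift and vanish if it is conservative. For matrices, $|\cdot|$ denotes the Frobenius norm.

**Proposition 4.** *Let $D=I$. Assume (4), and assume that $|\nu|^3$, $|G|^2$, $|F'||\nu|^2$ and $|b|^2$ have finite averages. Then*

$$\Big\langle\sum_i\lambda_i^2\Big\rangle=\langle|\Omega|^2\rangle+\langle\nu^{\rm T}F'\nu\rangle . \tag{25}$$

*If, in addition, $(F'+F'^{\rm T})/2\le-\kappa I$ everywhere, for a constant $\kappa$ of either sign, then*

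$$\frac{N}{k(N-k)}\,C_k^2+\kappa\sigma\ \le\ \langle|\Omega|^2\rangle\ \le\ \sqrt{\sigma\langle|b|^2\rangle}. \tag{26}$$

The proof is in Appendix E. The prefactor is symmetric under $k\leftrightarrow N-k$. By (13), one may therefore replace $C_k$ in (26) by the learning rate in any admissible bipartite chart.

For a contracting drift, $\kappa>0$, information flow and entropy production share a budget set by the curl of the force. For $\kappa\ge0$, (26) also gives a lower bound on $\sigma$ proportional to $C_k^4$.

## 5. Examples

### 5.1. Oscillator with amplitude-dependent frequency

Take $N=2$, $D=TI$ and $r=|x|$, with

$$F=-\nabla U(r)+\omega(r)(-x_2,x_1),\qquad U=r^4/4-\mu r^2/2 .$$

The steady state is $p\propto e^{-U/T}$, with $\nu=\omega(r)(-x_2,x_1)$ and $\sigma=\langle r^2\omega^2\rangle/T$. In terms of the radial and angular unit vectors,

$$\Lambda=-\tfrac12\,r\omega'(r)\,(e_re_\vartheta^{\rm T}+e_\vartheta e_r^{\rm T}).$$

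Its angular average is zero, and its eigenvalues are $\pm r\omega'/2$. Hence

$$l_c=0,\qquad C_1=\tfrac12\langle r|\omega'(r)|\rangle . \tag{27}$$

For the Stuart–Landau oscillator, $\omega=\omega_0-cr^2$ and $C_1=|c|\langle r^2\rangle$. No rotated Cartesian chart detects any information flow. Curvilinear charts approach the full capacity when their coordinate lines cross the radial direction at about $45^\circ$ over most of the distribution.

Now take $\omega=\epsilon\sin(r^2/\epsilon^2)$. The density is unchanged. As $\epsilon\to0$, we have $\sigma\to0$, whereas $C_1=\epsilon^{-1}\langle r^2|\cos(r^2/\epsilon^2)|\rangle\to\infty$. A given density and a bounded entropy production therefore do not limit the capacity. Further information, such as the derivatives of the drift in (26), is necessary.

### 5.2. Two particles with rippled correlations

Take $N=2$ and $D=I$. Let $g$ be the standard Gaussian density. For $n\ge4$, set

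$$p=g(y)g(z)\rho,\qquad \rho=1+\frac{\sin(ny)\sin z+\sin y\sin(nz)}{n}\ \ge\ \frac12 .$$

Both marginals equal $g$, so $i=\ln\rho$. As $n\to\infty$,

$$\mathcal F^z=\mathcal F^y=\int dy\,dz\,g(y)g(z)\frac{(\partial_y\rho)^2}{\rho}\ \longrightarrow\ \frac{1-e^{-2}}4 .$$

Adding the bounds (1) for the two particles gives only $\sigma\ge[8/(1-e^{-2})+o(1)](l^y)^2$. The refinement of [8] gives the same result, because the marginal current of a single variable vanishes by (5).

In (16), choose $\phi=\ln g(y)+n^{-1}\sin(ny)\sin z$. Then

$$u^y=\frac{(1-\rho)\cos(ny)\sin z+n^{-1}\cos y\sin(nz)}{\rho},\qquad u^z=-\frac{\sin(ny)\cos z}{n}.$$

Thus $|u^y|\le3/(n\rho)$ and $|u^z|\le1/n$. Since $\langle\rho^{-2}\rangle\le2$, we get $K_1\le19/n^2$. Every steady state with this density therefore satisfies

$$\sigma\ge\frac{n^2}{19}\,(l^y)^2 . \tag{28}$$

This exceeds the bounds from the conditional Fisher information by a factor that diverges with $n$.

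## 6. Conclusion

The steady-state information flow in a bipartite chart is governed by the Lie derivative of the diffusion tensor along the local mean velocity. Its averaged eigenvalues bound the learning rate in all admissible bipartite charts, and they give the exact capacity in the cases of Theorem 1(ii). At fixed density and diffusion matrix, the least dissipation needed for a given learning rate is set by $K_\alpha$. The conditional Fisher informations give this value only under condition (21).

Our results concern overdamped steady states. We have not proved that (13) is sharp for $2\le k\le N-2$ when the diffusion matrix is a general anisotropic function of the state. Nor have we determined, for $N\ge3$, the capacity over charts in which all $N$ noises are mutually uncorrelated.

## Appendix A. Derivation of (5) and (12)

We use one elementary fact. If $X$ is a smooth vector field and both $|X|$ and $\nabla\cdot X$ are Lebesgue integrable, then

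$$\int dx\,\nabla\cdot X=0 . \tag{A.1}$$

To see this, integrate against a cutoff $\chi(x/R)$ and let $R\to\infty$.

By (4), $\langle|\nu|\rangle\le\sqrt{\langle\operatorname{tr}D\rangle\sigma}<\infty$. Applying (A.1) to $X=p\nu\,m\tanh(h/m)$ gives $\langle\cosh^{-2}(h/m)\,\nu\cdot\nabla h\rangle=0$. Dominated convergence as $m\to\infty$ proves (5).

Now consider an admissible bipartite chart, and let a dot denote $\nu\cdot\nabla$. Condition (6) gives $\partial x/\partial y=DY^{\rm T}(\tilde D^y)^{-1}$. By the symmetry of second derivatives, $\partial(Y\nu)/\partial x=YG+\dot Y$. Therefore

$$\nabla_y\cdot\tilde\nu^y=\operatorname{tr}(PG)+\operatorname{tr}\big[\dot YDY^{\rm T}(\tilde D^y)^{-1}\big].$$

Differentiating $\tilde D^y=YDY^{\rm T}$ gives

$$\tfrac12\,\nu\cdot\nabla\ln\det\tilde D^y=\operatorname{tr}\big[\dot YDY^{\rm T}(\tilde D^y)^{-1}\big]+\tfrac12\operatorname{tr}(\dot DD^{-1}P).$$

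Since $D^{-1}P$ is symmetric, (8) gives $\operatorname{tr}(P\Lambda)=\frac12\operatorname{tr}(\dot DD^{-1}P)-\operatorname{tr}(PG)$. Combining these three identities,

$$\nabla_y\cdot\tilde\nu^y=-\operatorname{tr}(P\Lambda)+\tfrac12\,\nu\cdot\nabla\ln\det\tilde D^y .$$

The vector $P\nu$ has components $(\tilde\nu^y,0)$ in the chart. Hence $\tilde p^{-1}\nabla_y\cdot(\tilde p\tilde\nu^y)=p^{-1}\nabla\cdot(pP\nu)$, and

$$\tilde\nu^y\cdot\nabla_y\ln\tilde p=\operatorname{tr}(P\Lambda)+p^{-1}\nabla\cdot(pP\nu)-\tfrac12\,\nu\cdot\nabla\ln\det\tilde D^y . \tag{A.2}$$

The left-hand side and the last term are integrable by admissibility, and $|\operatorname{tr}(P\Lambda)|\le\sum_i|\lambda_i|$. The divergence term is therefore integrable too.

Moreover, $|P\nu|^2\le(\operatorname{tr}D)\,\nu^{\rm T}D^{-1}\nu$, so $\langle|P\nu|\rangle<\infty$. The divergence term thus averages to zero by (A.1), and the last term does so by (5). This proves (12).

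## Appendix B. Proof of Theorem 1(ii)

A diffeomorphism of $\mathbb R^N$ is *supported in* an open set $U$ if it is the identity outside a compact subset of $U$. It then maps $U$ onto itself.

### B.1. Reduction to an approximation lemma

**Lemma 5.** *Assume the hypotheses of Theorem 1(ii). Let $Q$ be a cube, and let $\epsilon,\delta>0$. There is an admissible bipartite chart onto $\mathbb R^N$ with the following properties.*

*(a) On $Q$, except on a set of volume at most $\delta$, it satisfies $\operatorname{tr}(P\Lambda)\ge\lambda_1+\dots+\lambda_k-\epsilon$.*

*(b) Outside a compact set, $y=(x_1,\dots,x_k)$.*

*(c) For $0<t\le1$, the function $y_t(x)=t\,y(x/t)$ is also the first block of an admissible bipartite chart onto $\mathbb R^N$.*

*The same holds with the inequality in (a) replaced by $\operatorname{tr}(P\Lambda)\le\lambda_{N-k+1}+\dots+\lambda_N+\epsilon$.*

We first deduce the theorem. Choose $Q$ so large, and then $\delta$ so small, that the integral of $p\sum_i|\lambda_i|$ over the complement of $Q$ together with the exceptional set is at most $\epsilon$. Then (12) gives $l^y\ge C_k-3\epsilon$. The second version of the lemma gives a chart with $l^y\le-C_{N-k}+3\epsilon$.

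By (10), the projection $P_t(x)$ belonging to $y_t$ depends only on $D(x)$ and $Y(x/t)$. It is continuous in $t$. For each $x\ne0$, it equals the Cartesian projection when $t$ is small. By (12) and dominated convergence, the learning rate is continuous in $t$ and tends to the Cartesian value as $t\to0$. Applying the intermediate value theorem to both families of charts gives every value in $(-C_{N-k},C_k)$.

It remains to prove the lemma. We treat the largest eigenvalues; the argument for the smallest ones is identical.

### B.2. Proof of Lemma 5 for $k=1$

*Twists.* Take a ball with center $x_0$, a smaller concentric ball, and a unit vector $\zeta$. Choose a skew-symmetric matrix $A$ with $(e^A)^{\rm T}e_1=\zeta$. Choose a smooth radial function $\chi$ that is compactly supported in the larger ball and equals one on the smaller ball. The map

$$\Psi(x)=x_0+e^{\chi(x)A}(x-x_0)$$

rotates each sphere about $x_0$, so it is a diffeomorphism supported in the larger ball. On the smaller ball, $\nabla\Psi_1=\zeta$.

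*Completion to a chart.* Let $\Psi$ be any compactly supported diffeomorphism. Put

$$y=\Psi_1,\qquad X=\frac{D\nabla y}{(\nabla y)^{\rm T}D\nabla y}. \tag{B.1}$$

Since $D_{1j}=0$ for $j>1$, we have $X=e_1$ outside a compact set. The flow $\varphi_t$ of $X$ therefore exists for all times, and $y(\varphi_t(x))=y(x)+t$.

Choose $R$ such that $\Psi$ is supported in $\{|x_1|<R\}$. Then $\{y=-R\}=\{x_1=-R\}$. Let $z(x)$ consist of the last $N-1$ coordinates of $\varphi_{-R-y(x)}(x)$. The map $x\mapsto(y,z)$ is a diffeomorphism of $\mathbb R^N$, with inverse $(y,z)\mapsto\varphi_{y+R}(-R,z)$. It is bipartite because $ZX=0$.

Outside the support of $\Psi$, we have $y=x_1$ and $\partial_1z=0$. There $\partial_y=\partial_1$, and the Jacobian determinant is locally independent of $x_1$. The two functions in the definition of admissibility thus agree with their Cartesian counterparts outside a compact set, so the chart is admissible.

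*Choice of directions.* For $\nabla y=\zeta$, we have

$$\operatorname{tr}(P\Lambda)=\zeta^{\rm T}\Lambda D\zeta/\zeta^{\rm T}D\zeta .$$

This function of $(x,\zeta)$ is uniformly continuous on $Q$ times the unit sphere, and its maximum over $\zeta$ is $\lambda_1(x)$.

Fill $Q$, up to volume $\delta/2$, with finitely many disjoint small balls. In each ball, apply a twist whose $\zeta$ is a maximizer at the center. Take the inner balls large enough to lose at most another $\delta/2$ in volume. If the balls are small enough, the completed chart satisfies (a) and (b). Applying the completion to $t\Psi(x/t)$ gives (c). ∎

## Appendix C. Proof of Lemma 5 for scalar diffusion and arbitrary $k$

When $D$ is a scalar function times $I$, condition (6) is Euclidean orthogonality. Let $E$ be a $k$-dimensional subspace. An *$E$-move* is a compactly supported diffeomorphism $\Psi$ whose Jacobian $\Psi'$ satisfies

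$$\Psi'(x)^{\rm T}E\ \perp\ \Psi'(x)^{\rm T}E^\perp\quad\text{for all }x .$$

Its *plane field* is $\Psi'(x)^{\rm T}E$, the span of the gradients of its components along $E$. Conjugation by a translation or dilation takes $E$-moves to $E$-moves.

Moves can be composed. Suppose that an $E$-move $\Psi$ has the constant plane $E'$ on an open set $U$, and that $\Theta$ is an $E'$-move supported in $U$. On $U$, the matrix $\Psi'^{\rm T}$ maps $E$ to $E'$ and $E^\perp$ to $E'^\perp$. By the chain rule, $\Psi\circ\Theta$ is an $E$-move. Its plane field is that of $\Theta$ on $U$, and that of $\Psi$ elsewhere.

We write $|U|$ for the volume of $U$.

**Lemma 6.** *Let $E$ and $E'$ be $k$-dimensional subspaces, $U$ a bounded open set, and $\eta>0$. There is an $E$-move supported in $U$ whose plane field equals $E'$ on an open subset of $U$ of volume at least $(1-\eta)|U|$.*

*Proof.* The proof has four steps.

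**Step 1: a planar move.** Fix an angle $\theta$, and work in the square $(-1,1)^2$ with coordinates $(r,s)$. In the right half, apply twists with $\zeta=(\cos\theta,\sin\theta)$ on finitely many disjoint discs whose inner discs almost fill that half. In the left half, apply their conjugates under the reflection $r\mapsto-r$.

The first component $a$ of the resulting diffeomorphism is odd in $r$. Its gradient is $(\cos\theta,\sin\theta)$ on the right inner discs and $(\cos\theta,-\sin\theta)$ on the left ones. Complete $a$ to a chart $(a,c)$ as in (B.1), with $D=I$ and $R=1$. Then $\nabla a\perp\nabla c$, and $c(-1,s)=s$.

The reflection maps integral curves of $X=\nabla a/|\nabla a|^2$ to integral curves, reversing time. Every integral curve meets $\{a=0\}=\{r=0\}$, so it is its own mirror image. The curve entering at $(-1,s)$ therefore leaves at $(1,s)$, and $c(1,s)=s$. Outside a slightly smaller square the curves are horizontal, so $c=s$ there. Thus $(a,c)$ is supported in the open square.

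Conjugating by a translation, we take this square to be $(0,2)^2$ from now on.

**Step 2: one rotation on a fixed fraction of the volume.** Choose unit vectors $e\in E$ and $f\in E^\perp$, and put

$$E_\vartheta=(E\cap e^\perp)\oplus\mathbb R(e\cos\vartheta+f\sin\vartheta).$$

We claim that, for any $\theta$ and any $\eta'>0$, there are an $E$-move supported in $U$ and disjoint open sets $U_0,U_+,U_-\subset U$ such that:

- the plane field equals $E$, $E_\theta$ and $E_{-\theta}$ on these three sets, respectively;
- $|U_+|\ge|U|/5$;
- the rest of $U$ has volume at most $\eta'|U|$.

The idea is to wrap the planar move around two wide, flat convex bodies. Write points of $E$ as $te+v$ with $v\perp e$. Let $h\ge0$ be a smooth convex function that vanishes on $(-\infty,0]$ and has $h(1)>1$. For large $R$, define

$$B=\{te+v:\ t^2+h(|v|-R)\le1\}.$$

This is a compact convex body in $E$ with smooth boundary. It has flat faces $t=\pm1$, $|v|\le R$. If $k=1$, it is the interval $[-1,1]$. Define $B'\subset E^\perp$ in the same way, using $f$ and coordinates $t',v'$.

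Every point of $E\setminus B$ can be written uniquely as $q+r\,n(q)$, where $q\in\partial B$, $n$ is the outer unit normal, and $r>0$ is the distance to $B$. These are smooth coordinates. Likewise, write points of $E^\perp\setminus B'$ as $q'+s\,n'(q')$. For $(r,s)\in(0,2)^2$, define

$$\Psi(q+rn+q'+sn')=q+a(r,s)\,n+q'+c(r,s)\,n', \tag{C.1}$$

and let $\Psi$ be the identity elsewhere. By Step 1, $\Psi$ is a diffeomorphism. It is supported in the product $W$ of the open 2-neighborhoods of $B$ in $E$ and of $B'$ in $E^\perp$.

We have $\nabla r=n$ and $\nabla s=n'$. Gradients of functions of $q$ lie in $E\cap n^\perp$, and gradients of functions of $q'$ lie in $E^\perp\cap n'^\perp$. The $E$-component of (C.1) depends only on $(q,a)$, and the other component only on $(q',c)$. Comparing dimensions, we obtain

$$\begin{aligned}
\Psi'^{\rm T}E&=(E\cap n^\perp)\oplus\mathbb R\,(n\,\partial_ra+n'\,\partial_sa),\\
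\Psi'^{\rm T}E^\perp&=(E^\perp\cap n'^\perp)\oplus\mathbb R\,(n\,\partial_rc+n'\,\partial_sc).
\end{aligned}\tag{C.2}$$

These spaces are orthogonal because $\nabla a\perp\nabla c$. Hence $\Psi$ is an $E$-move, including over the curved parts of the two bodies.

Next we count volumes. The set $W$ contains the cylinder $\{|t|,|t'|<3,\ |v|,|v'|<R\}$, and it lies in the same cylinder with $R$ replaced by $R+3$. The smaller cylinder thus fills at least the fraction $[R/(R+3)]^{N-2}$ of $W$.

Within this cylinder, $\Psi$ is the identity where $|t|<1$ or $|t'|<1$. On the remaining $4/9$ of the cylinder, up to a null set,

$$r=|t|-1,\qquad s=|t'|-1,\qquad n=\pm e,\qquad n'=\pm f .$$

For each choice of signs, Step 1 and (C.2) give the plane $E_\theta$ on almost half of this region and $E_{-\theta}$ on almost half. The fraction of $W$ that carries $E_\theta$ can therefore be made arbitrarily close to $2/9>1/5$. The fraction not covered by the three open sets of constant plane can be made arbitrarily small.

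Finally, by the Vitali covering theorem, finitely many disjoint translated and dilated copies of the convex set $\overline W$ fill $U$ up to an arbitrarily small volume. Placing a copy of $\Psi$ in each proves the claim.

**Step 3: one rotation on almost all of the volume.** Apply Step 2 and leave $U_+$ unchanged from then on. Each of the other two open sets carries a constant plane $E_\vartheta$. On such a set, apply Step 2 again, with the plane $E_\vartheta$, the unit vectors $e\cos\vartheta+f\sin\vartheta$ and $-e\sin\vartheta+f\cos\vartheta$, and the angle $\theta-\vartheta$. Compose the moves and repeat.

All constant planes produced in this way belong to the family $E_\vartheta$. After $j$ rounds, the finitely many open sets still to be treated have total volume at most $(4/5)^j|U|$. The discarded sets have total volume at most $j\eta'|U|$. On the remaining open set, the plane is $E_\theta$. Taking $j$ large and then $\eta'$ small proves the lemma for $E'=E_\theta$.

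**Step 4: an arbitrary plane.** If $E\ne E'$, choose a hyperplane $S$ of $E$ that contains $E\cap E'$, and a vector $v\in E'\setminus E$. The plane $S+\mathbb Rv$ is of the form $E_\theta$, with $e$ the unit normal of $S$ in $E$. Its intersection with $E'$ has larger dimension than $E\cap E'$. At most $k$ such rotations thus lead from $E$ to $E'$. Composing the corresponding moves from Step 3, each with tolerance $\eta/k$, completes the proof. ∎

We can now prove Lemma 5. Let $E=\mathbb R^k\times\{0\}$, and divide $Q$ into small cubes. In the interior of each, apply Lemma 6, with $E'$ spanned by $k$ leading eigenvectors of the symmetric matrix $\Lambda$ at the center. Together these moves form one $E$-move $\Psi$, and we set $(y,z)=\Psi(x)$.

This chart is bipartite. It is Cartesian outside a compact set, so it is admissible and satisfies (b). Its projection $P$ is the orthogonal projection onto the plane field, so uniform continuity of $\Lambda$ on $Q$ gives (a). Property (c) holds because $t\Psi(x/t)$ is again an $E$-move. ∎

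Repeatedly correcting a fixed fraction of the remaining volume is a familiar device from Lusin-type theorems for gradients [15] and from convex integration [16]. The ingredient specific to the present problem is the compactly supported exact solution (C.1) of the constraint (6).

## Appendix D. Derivation of (23)

We use Hörmander's $L^2$ method [17]. The resulting estimate is a 2-form analogue of the Brascamp–Lieb inequality [18]. Identify vector fields with 1-forms, and take all norms in $L^2(p)$. We may assume that the right-hand side of (23) is finite.

The formal adjoint of the exterior derivative $d$ is $d^*=-\sum_j\iota_j(\partial_j+\partial_j\ln p)$, where $\iota_j$ denotes contraction with $e_j$. Direct calculation gives

$$dd^*+d^*d=-\sum_j(\partial_j+\partial_j\ln p)\partial_j+\mathcal H,\qquad \mathcal H=\sum_{i,j}H_{ij}\,dx_i\wedge\iota_j .$$

The operator $\mathcal H$ multiplies $v_m\wedge v_n$ by $a_m+a_n>0$. For every smooth compactly supported 2-form $\beta$, it follows that

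$$\|d\beta\|^2+\|d^*\beta\|^2\ge\langle\beta\cdot\mathcal H\beta\rangle . \tag{D.1}$$

By cutting off with $\chi(x/R)$, mollifying, and applying Fatou's lemma, (D.1) extends to all $\beta$ for which $\beta$, $d\beta$ and $d^*\beta$ are square integrable.

Since $w=P_0\nabla\ln p$, the form $dw$ is closed and square integrable. Its components in the eigenbasis of $H$ are $\pm(a_m-a_n)v_m^{\rm T}P_0v_n$. The right-hand side of (23) is therefore $\mathcal B=\langle dw\cdot\mathcal H^{-1}dw\rangle$.

Let $\beta$ be smooth and compactly supported, and let $\beta_1$ be its orthogonal projection onto the closed 2-forms. Then $d\beta_1=0$ and $d^*\beta_1=d^*\beta$. The Cauchy–Schwarz inequality and (D.1) give

$$|\langle w\cdot d^*\beta\rangle|=|\langle dw\cdot\beta_1\rangle|\le\sqrt{\mathcal B}\,\|d^*\beta\| .$$

Hence the projection $u$ of $w$ onto the closure of the fields $d^*\beta$ satisfies $\|u\|^2\le\mathcal B$. The field $w-u$ is closed, so it is a gradient $\nabla\phi$. Since $d^*u=0$, elliptic regularity shows that $\phi$ is smooth. This proves (23).

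For a Gaussian density, which we center at the origin, $H$ is constant. Define a skew-symmetric matrix $A$ in the eigenbasis of $H$ by

$$A_{mn}=\frac{a_n-a_m}{a_m+a_n}\,v_m^{\rm T}P_0v_n .$$

Then $AH+HA=P_0H-HP_0$, so $(P_0-A)H$ is symmetric. The field $u=A\nabla\ln p=-AHx$ therefore differs from $w$ by a gradient. It satisfies (18), because $\nabla\cdot(A\nabla p)=0$. Consequently,

$$K_\alpha=\operatorname{tr}(AHA^{\rm T})=\sum_{m<n}A_{mn}^2(a_m+a_n),$$

which is equality in (23).

## Appendix E. Derivation of (25) and (26)

The calculation is a weighted version of the Bochner–Yano integral formula [19]. Put $s=\nabla\ln p=F-\nu$. Its Jacobian is $s'=F'-G$, and stationarity reads $\nabla\cdot\nu=-\nu\cdot s$. Then

$$p^{-1}\nabla\cdot(pG\nu)=s^{\rm T}G\nu+\operatorname{tr}G^2-\nu\cdot\nabla(\nu\cdot s)=\operatorname{tr}G^2-\nu^{\rm T}s'\nu ,$$

$$p^{-1}\nabla\cdot\big(\tfrac12p|\nu|^2\nu\big)=\nu^{\rm T}G\nu .$$

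Subtracting the second identity from the first and using (A.1) gives $\langle\operatorname{tr}G^2\rangle=\langle\nu^{\rm T}F'\nu\rangle$. Because $s'$ is symmetric, $G=-\Lambda+\Omega$. Thus $\operatorname{tr}G^2=|\Lambda|^2-|\Omega|^2$, which proves (25).

By (9), we can write $C_k=\langle\sum_ic_i\lambda_i\rangle$, with $c_i=1-k/N$ for $i\le k$ and $c_i=-k/N$ otherwise. Since $\sum_ic_i^2=k(N-k)/N$,

$$C_k^2\le\frac{k(N-k)}{N}\Big\langle\sum_i\lambda_i^2\Big\rangle .$$

Together with (25) and $\langle\nu^{\rm T}F'\nu\rangle\le-\kappa\sigma$, this gives the first inequality in (26).

Finally, $\nu^{\rm T}\Omega\nu=0$ implies $\nu^{\rm T}\Omega s=\nu^{\rm T}\Omega F$. Hence

$$p^{-1}\nabla\cdot(p\,\Omega^{\rm T}\nu)=|\Omega|^2+\nu\cdot b .$$

By (A.1), $\langle|\Omega|^2\rangle=-\langle\nu\cdot b\rangle$. The Cauchy–Schwarz inequality gives the second inequality in (26).
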